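# A short error analysis of online quantile regression by nested sublevel sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the learning rates of Hu, Xiang and Zhou for kernel-based online learning with varying insensitive pinball losses. After a shift by a constant, the regularized objectives decrease with time. Their sublevel sets are therefore nested, and the distance from the iterate to these sets obeys a one-line recursion. No continuity of the conditional distributions is needed. The published $L^2$ bound is recovered for approximation exponent $\gamma=1$. For every $\gamma<1$ we show that it is false as printed, and we prove it with the same rate once the error is truncated or, for a bounded target, the output is clipped.

*Keywords:* Quantile regression; Insensitive pinball loss; Online learning; Sublevel set; Error analysis

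## 1. Introduction

This paper concerns the online algorithm of Hu et al. (2012), which treats *quantile regression* and *support vector regression* together.

Let $X$ be a complete separable metric space and let $\rho$ be a Borel probability measure on $Z=X\times\mathbb R$, with marginal $\rho_X$ and conditional distributions $\rho_x$. Fix $0<\tau<1$. The target of quantile regression (Koenker and Bassett, 1978) is the function $f_{\rho,\tau}$ satisfying
$$\rho_x(\{y\le f_{\rho,\tau}(x)\})\ge\tau,\qquad \rho_x(\{y\ge f_{\rho,\tau}(x)\})\ge 1-\tau. \tag{1.1}$$
As in Hu et al. (2012), these quantiles are assumed unique, $\int_Z|y|\,d\rho<\infty$, and the observations $z_t=(x_t,y_t)$ are independent with law $\rho$.

Learning takes place in the reproducing kernel Hilbert space $\mathcal H_K$ of a Mercer kernel $K$ with $\kappa=\sup_x\sqrt{K(x,x)}<\infty$. Writing $K_x=K(x,\cdot)$, we have $f(x)=\langle f,K_x\rangle_K$ and $\|f\|_\infty\le\kappa\|f\|_K$ for $f\in\mathcal H_K$. The loss is the *$\epsilon$-insensitive pinball loss*
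$$\psi_\tau^\epsilon(u)=\max\{(1-\tau)(u-\epsilon),\ -\tau(u+\epsilon),\ 0\},\qquad \epsilon\ge0. \tag{1.2}$$
The case $\epsilon=0$ is the pinball loss $\psi_\tau$. The case $\tau=\frac12$ is half the loss of support vector regression (Vapnik, 1998).

**Definition 1.** Given step sizes $\eta_t>0$, regularization parameters $\lambda_t>0$ and insensitive parameters $\epsilon_t\ge0$, set $f_1=0$ and
$$f_{t+1}=f_t-\eta_tG_t,\qquad G_t=(\psi_\tau^{\epsilon_t})'_-(f_t(x_t)-y_t)K_{x_t}+\lambda_tf_t, \tag{1.3}$$
where $(\cdot)'_-$ denotes the left derivative.

Building on Ying and Zhou (2006) and Ye and Zhou (2007), Hu et al. (2012) compare $f_t$ with the minimizer of the current regularized objective. This minimizer moves with both $\lambda_t$ and $\epsilon_t$. To control its motion they use smoothed losses, weak compactness, two perturbation estimates and a continuity assumption on $\rho_x$. We know of no other proof of their theorem. Kassing et al. (2025) also compare with a moving minimizer, for smooth objectives. For a fixed objective, the last iterate can instead be reached through suffix averages (Shamir and Zhang, 2013), which leads to faster rates for unregularized kernel algorithms (Lin and Zhou, 2018).

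Our analysis replaces the moving minimizer by a sublevel set. We arrange that this set grows with time, so its motion can only reduce its distance from the iterate. Nothing about the motion has to be estimated, and none of the four tools above is needed.

Several ingredients are known. Distances to sublevel sets of a fixed objective are an established device for subgradient methods (e.g. Kiwiel, 2004), and Beretta et al. (2026a, b) use them for stochastic last iterates in dimension one. Lemma 2 is the standard one-step computation, as in Ying and Zhou (2006) and Hu et al. (2012). Lemma 3 follows Steinwart and Christmann (2011). What we add is the nesting argument, which removes both perturbation analyses at once, and the examples of Section 6. Every lemma is proved here.

## 2. Error bounds and the role of the assumptions

The *generalization error* and its excess are
$$\mathcal E(f)=\int_Z\psi_\tau(f(x)-y)\,d\rho,\qquad \mathcal R(f)=\mathcal E(f)-\mathcal E(f_{\rho,\tau})\ge0 .$$
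Since $\psi_\tau$ is 1-Lipschitz, $\mathcal R$ is $\kappa$-Lipschitz on $\mathcal H_K$.

**Definition 2.** The *approximation error* is $\mathcal D(\lambda)=\inf_{f\in\mathcal H_K}\{\mathcal R(f)+\frac\lambda2\|f\|_K^2\}$.

We assume that for some $\mathcal D_0>0$ and $0<\gamma\le1$,
$$\mathcal D(\lambda)\le\mathcal D_0\lambda^\gamma,\qquad\forall\lambda>0. \tag{2.1}$$
Write $\pi_M(f)=\max\{-M,\min\{f,M\}\}$ for clipping at level $M$, and $\mathbb E$ for expectation over $z_1,\dots,z_T$. The following main result is proved in Section 5.

**Theorem 1.** *Assume (2.1) and take*
$$\eta_t=t^{-(2+4\gamma)/(5+5\gamma)},\quad\lambda_t=t^{-2/(5+5\gamma)},\quad\epsilon_t=t^{-\beta},\qquad\beta\ge\frac{2\gamma}{5+5\gamma}. \tag{2.2}$$
*Suppose there are constants $b_\tau>0$ and $0<w_\tau\le W$ such that, for all $x\in X$ and $0<w\le w_\tau$, each of the intervals*
$$(f_{\rho,\tau}(x)-w,\ f_{\rho,\tau}(x)),\qquad (f_{\rho,\tau}(x),\ f_{\rho,\tau}(x)+w) \tag{2.3}$$
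*has $\rho_x$-measure at least $b_\tau w$. Then*
$$\mathbb E\|\Delta_T\|_{L^2_{\rho_X}}\le\frac{C^*}{\sqrt{b_\tau w_\tau}}\,T^{-\gamma/(5+5\gamma)},\qquad T\ge1, \tag{2.4}$$
*in each of the following cases:*

(a) *$\Delta_T=|f_{T+1}-f_{\rho,\tau}|$ and $\gamma=1$;*

(b) *$\Delta_T=|\pi_M(f_{T+1})-f_{\rho,\tau}|$ and $|f_{\rho,\tau}|\le M$;*

(c) *$\Delta_T=\min\{|f_{T+1}-f_{\rho,\tau}|,\,2M\}$ with $M>0$ arbitrary.*

*The constant $C^*$ depends only on $\kappa,\mathcal D_0,\gamma,\beta,W$ and, in* (b) *and* (c)*, on $M$. In particular it involves neither $T$ nor $\tau$.*

**Remark 1.** Theorem 1 of Hu et al. (2012) also assumes that
$$\rho_x((u,v])\le C_\rho(v-u)^s,\qquad\forall x\in X,\ u<v, \tag{2.5}$$
for some $s>0$, and that $\beta\ge\max\{\frac6{5s}-1,\frac2{5s}\}$. We need neither assumption.

**Remark 2.** That theorem asserts case (a) for all $0<\gamma\le1$. Its proof bounds $\mathbb E\mathcal R(f_{T+1})$ and then applies Theorem 2.7 of Steinwart and Christmann (2011), quoted for all measurable functions. The cited result, however, assumes that the function and the outputs lie in $[-1,1]$ and that $w_\tau\le2$.

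We recover the bound on $\mathbb E\mathcal R(f_{T+1})$ in full, for the unmodified iterate and every $\gamma$ (Theorem 2). The last step cannot be justified in the generality claimed, as the following example shows. It is proved in Section 6, where we also show that $C^*$ has to depend on $W$.

**Example 1.** Let $0<\gamma<1$ and $\tau=\frac12$. There are a countable discrete space $X$, a bounded kernel $K$ and a measure $\rho$ satisfying (2.1), with every $\rho_x$ uniform on $[0,2]$, such that for all parameters (2.2),
$$\sup_{T\ge1}\ T^{\gamma/(5+5\gamma)}\,\mathbb E\|f_{T+1}-f_{\rho,\tau}\|_{L^2_{\rho_X}}=\infty .$$

Here one can take $b_\tau=C_\rho=\frac12$, $w_\tau=s=1$ and $\beta=\frac25$, so all hypotheses of the published theorem hold. Thus case (a) covers the only exponent $\gamma$ for which the printed bound is valid in general.

## 3. Insensitive analysis by monotonicity

From now on we allow the general parameters
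$$\eta_t=\eta_1t^{-\alpha},\quad\lambda_t=\lambda_1t^{-p},\quad\epsilon_t=\epsilon_1t^{-\beta}, \tag{3.1}$$
with $\eta_1,\lambda_1,\alpha,p,\beta>0$ and $\epsilon_1\ge0$. As $t$ grows, the penalty decreases but the loss increases. Adding $\epsilon_t$ to the loss makes both decrease and does not affect the algorithm. We therefore set
$$F_t(f)=\int_Z\{\psi_\tau^{\epsilon_t}(f(x)-y)+\epsilon_t\}\,d\rho-\mathcal E(f_{\rho,\tau})+\frac{\lambda_t}2\|f\|_K^2 .$$

**Lemma 1.** *For $f\in\mathcal H_K$ and $t\ge1$ we have $F_{t+1}(f)\le F_t(f)$ and*
$$0\le F_t(f)-\Big\{\mathcal R(f)+\frac{\lambda_t}2\|f\|_K^2\Big\}\le\epsilon_t. \tag{3.2}$$

**Proof.** By (1.2),
$$\psi_\tau^\epsilon(u)+\epsilon=\max\{(1-\tau)u+\tau\epsilon,\ -\tau u+(1-\tau)\epsilon,\ \epsilon\}.$$
This is nondecreasing and 1-Lipschitz in $\epsilon$, and equals $\psi_\tau(u)$ at $\epsilon=0$. Both claims follow, since $\epsilon_t$ and $\lambda_t$ are nonincreasing. □

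## 4. One-step iteration and excess generalization error

**Lemma 2.** *There is a constant $L$, depending only on $\kappa$ and the parameters (3.1), such that $\lambda_t\|f_t\|_K\le L$ for all $t$. Moreover, for fixed $z_1,\dots,z_{t-1}$ and every $g\in\mathcal H_K$,*
$$\mathbb E_{z_t}\|f_{t+1}-g\|_K^2\le(1-\eta_t\lambda_t)\|f_t-g\|_K^2+2\eta_t\{F_t(g)-F_t(f_t)\}+4L^2\eta_t^2. \tag{4.1}$$

**Proof.** Since $|(\psi_\tau^\epsilon)'_-|\le1$ and $\lambda_{t+1}\le\lambda_t$, (1.3) gives
$$\lambda_{t+1}\|f_{t+1}\|_K\le|1-\eta_t\lambda_t|\,\lambda_t\|f_t\|_K+\eta_t\lambda_t\kappa .$$
For all but finitely many $t$ we have $\eta_t\lambda_t\le1$, and the right side is then at most $\max\{\lambda_t\|f_t\|_K,\kappa\}$. So $\lambda_t\|f_t\|_K$ has a deterministic bound $L\ge\kappa$, and $\|G_t\|_K\le2L$. For the parameters (2.2), $L=\kappa$ will do.

Convexity of the loss, the reproducing property and the identity $2\langle f_t,g-f_t\rangle_K=\|g\|_K^2-\|f_t\|_K^2-\|f_t-g\|_K^2$ yield
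$$\mathbb E_{z_t}\langle G_t,g-f_t\rangle_K\le F_t(g)-F_t(f_t)-\frac{\lambda_t}2\|f_t-g\|_K^2 .$$
Now take expectations in $\|f_{t+1}-g\|_K^2=\|f_t-g\|_K^2+2\eta_t\langle G_t,g-f_t\rangle_K+\eta_t^2\|G_t\|_K^2$. □

The next theorem is the core of the paper.

**Theorem 2.** *Assume (2.1) and (3.1) with $p<\alpha<1-p$. Then*
$$\mathbb E\,\mathcal R(f_{T+1})\le CT^{-\omega},\qquad\omega=\min\Big\{p\gamma,\ \beta,\ \frac{\alpha-p}2\Big\}. \tag{4.2}$$
*If $\gamma=1$ and $\beta\ge p$, then also $\mathbb E\|f_{T+1}\|_K\le C$. The constant $C$ depends only on $\kappa,\mathcal D_0,\gamma$ and the parameters (3.1).*

**Proof.** Implied constants depend only on the quantities just listed. Fix $T$, and put $m=\lceil T/2\rceil$ and $\delta=2\mathcal D_0\lambda_m^\gamma+\epsilon_m$. For $m\le t\le T+1$ define
$$S_t=\{g\in\mathcal H_K:F_t(g)\le\delta\},\qquad d_t=\inf_{g\in S_t}\|f_t-g\|_K .$$
By Lemma 1, $\inf F_m\le\mathcal D(\lambda_m)+\epsilon_m<\delta$ and
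$$\emptyset\ne S_m\subseteq S_{m+1}\subseteq\dots\subseteq S_{T+1}.$$
By (3.2), every $g\in S_t$ has $\mathcal R(g)\le\delta$ and $\|g\|_K\le\sqrt{2\delta/\lambda_t}$. Hence
$$\mathcal R(f_{T+1})\le\delta+\kappa d_{T+1},\qquad\|f_{T+1}\|_K\le\sqrt{2\delta/\lambda_{T+1}}+d_{T+1}.$$
As $\delta=O(T^{-\min\{p\gamma,\beta\}})$, both assertions will follow from $\mathbb E d_{T+1}^2=O(T^{p-\alpha})$. The crude bound $d_t\le L/\lambda_t+\sqrt{2\delta/\lambda_t}=O(T^p)$ covers any bounded range of $T$, so we may assume $\eta_m\lambda_m\le1$.

Fix $m\le t\le T$ and $z_1,\dots,z_{t-1}$. If $f_t\in S_t$, apply (4.1) with $g=f_t$. If $f_t\notin S_t$, apply it with an arbitrary $g\in S_t$. In both cases $F_t(g)\le F_t(f_t)$, and $d_{t+1}\le\|f_{t+1}-g\|_K$ because $g\in S_{t+1}$. Taking the infimum over $g$ in the second case, we get
$$\boxed{\ \mathbb E_{z_t}d_{t+1}^2\le(1-\eta_t\lambda_t)\,d_t^2+4L^2\eta_t^2 .\ } \tag{4.3}$$

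Let $\sigma=4L^2\eta_m/\lambda_m$. Since $\eta_t/\lambda_t$ decreases, $4L^2\eta_t^2\le\eta_t\lambda_t\sigma$, and (4.3) gives
$$\mathbb Ed_{t+1}^2-\sigma\le(1-\eta_t\lambda_t)(\mathbb Ed_t^2-\sigma).$$
There are at least $T/2$ steps $t=m,\dots,T$, each with $0\le1-\eta_t\lambda_t\le e^{-\eta_T\lambda_T}$. Therefore
$$\mathbb Ed_{T+1}^2\le\sigma+\exp\Big\{-\frac{\eta_1\lambda_1}2T^{1-\alpha-p}\Big\}\,O(T^{2p})=O(T^{p-\alpha}),$$
because $\alpha+p<1$. □

## 5. Bounding the total error

To pass from $\mathcal R$ to a norm we use the noise condition of Steinwart and Christmann (2011), with their bound $2$ on $w_\tau$ replaced by an arbitrary constant $W$.

**Definition 3.** Let $0<\varphi\le\infty$, $\xi>1$ and $r=\varphi\xi/(\varphi+1)$, with $r=\xi$ if $\varphi=\infty$. The measure $\rho$ has a *$\tau$-quantile of $\varphi$-average type $\xi$* if there are positive functions $b_\tau$ and $w_\tau\le W$ on $X$ such that both intervals (2.3) have $\rho_x$-measure at least $b_\tau(x)w^{\xi-1}$ whenever $0<w\le w_\tau(x)$, and
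$$N_\tau:=\|\{b_\tau w_\tau^{\xi-1}\}^{-1}\|_{L^\varphi_{\rho_X}}<\infty .$$

**Lemma 3.** *Under Definition 3, every $f\in\mathcal H_K$ and $B\ge W$ satisfy*
$$\big\|\min\{|f-f_{\rho,\tau}|,B\}\big\|_{L^r_{\rho_X}}^\xi\le\xi B^{\xi-1}N_\tau\,\mathcal R(f).$$

**Proof.** For almost every $x$ the function $\Phi_x(u)=\int\psi_\tau(u-y)\,d\rho_x(y)$ is finite and convex. Its right derivative is $\rho_x(\{y\le u\})-\tau$ and its left derivative is $1-\tau-\rho_x(\{y\ge u\})$.

By (1.1), $\Phi_x(u)$ is nondecreasing as $u$ moves away from $f_{\rho,\tau}(x)$. Its outward slope at distance $w$ is at least the measure of the corresponding interval (2.3). For $0<w\le B$ this is at least
$$b_\tau(x)\min\{w,w_\tau(x)\}^{\xi-1}\ge b_\tau(x)\{w\,w_\tau(x)/B\}^{\xi-1}.$$
Integrating over $w$ from $0$ to $\Delta(x):=\min\{|f(x)-f_{\rho,\tau}(x)|,B\}$ gives
$$\Delta(x)^\xi\le\xi B^{\xi-1}\{b_\tau(x)w_\tau(x)^{\xi-1}\}^{-1}\{\Phi_x(f(x))-\Phi_x(f_{\rho,\tau}(x))\}.$$
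The last factor has $L^1_{\rho_X}$ norm $\mathcal R(f)$. Hölder's inequality with $\xi/r=1/\varphi+1$ finishes the proof. □

**Theorem 3.** *Assume the conditions of Theorem 2 and Definition 3. In each of the cases* (a)–(c) *of Theorem 1, with $\beta\ge p$ in case* (a)*,*
$$\mathbb E\|\Delta_T\|_{L^r_{\rho_X}}\le C^*N_\tau^{1/\xi}\,T^{-\omega/\xi}.$$
*Here $C^*$ depends only on $\kappa,\mathcal D_0,\gamma,\xi,W$, the parameters (3.1) and, in* (b) *and* (c)*, on $M$.*

**Proof.** In cases (b) and (c), put $B=W+2M$.

In case (a), use (2.1) to choose $g_n\in\mathcal H_K$ with $\mathcal R(g_n)+\frac1{2n}\|g_n\|_K^2\le2\mathcal D_0/n$. Then $\|g_n\|_\infty\le2\kappa\sqrt{\mathcal D_0}$, and $g_n\to f_{\rho,\tau}$ in measure by Lemma 3. So $|f_{\rho,\tau}|\le2\kappa\sqrt{\mathcal D_0}$ almost everywhere. Put $B=W+2\kappa\sqrt{\mathcal D_0}+\kappa\|f_{T+1}\|_K$. By Theorem 2, $\mathbb EB$ is bounded uniformly in $T$.

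In every case $\Delta_T\le\min\{|f_{T+1}-f_{\rho,\tau}|,B\}$ almost everywhere. Apply Lemma 3 for each sample, and then Hölder's inequality over the sample:
$$\mathbb E\|\Delta_T\|_{L^r_{\rho_X}}\le(\xi N_\tau)^{1/\xi}(\mathbb EB)^{1-1/\xi}\{\mathbb E\,\mathcal R(f_{T+1})\}^{1/\xi}.$$
The claim follows from (4.2). □

**Proof of Theorem 1.** The parameters (2.2) satisfy
$$\alpha+p=\frac45<1,\qquad\frac{\alpha-p}2=p\gamma=\frac{2\gamma}{5+5\gamma}\le\beta .$$
Thus $\omega=2\gamma/(5+5\gamma)$, and $\beta\ge p$ when $\gamma=1$. Apply Theorem 3 with $\varphi=\infty$, $\xi=r=2$ and $N_\tau=1/(b_\tau w_\tau)$. □

**Remark 3.** No rate is lost for general parameters either. The restrictions in Theorem 3 of Hu et al. (2012) include $p<\alpha<(2-3p+p\gamma)/2$, which implies $p<\alpha<1-p$. Their exponent is
$$\theta=\frac1\xi\min\Big\{\frac{\theta^*}2,\ \beta s-p,\ p\gamma\Big\},\qquad\text{where }\theta^*\le\alpha-p .$$
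Condition (2.5) forces $s\le1$, since otherwise the distribution function of $\rho_x$ would be constant. Hence $\theta\le\omega/\xi$, and $\theta>0$ implies $\beta>p$. Their Theorem 2, an intermediate bound on the distance to the moving minimizer, is bypassed and is not reproved here.

## 6. Examples

The two examples below justify the form of Theorem 1. They play no part in its proof.

**Proof of Example 1.** Let $X=\{u_j,v_j:j\ge1\}$ carry the discrete metric. Put $R_j=2^j$ and $k=2\gamma/(1-\gamma)$, so that $\gamma=k/(k+2)$. With a normalizing constant $c>0$, set
$$\rho_X(\{u_j\})=cR_j^{-k},\qquad\rho_X(\{v_j\})=cR_j^{-k-3/2}.$$
Each $\rho_x$ is uniform on $[0,2]$, so $f_{\rho,\tau}\equiv1$. Define
$$K(u_j,u_j)=R_j^{-2},\qquad K(u_j,v_j)=K(v_j,u_j)=R_j^{-1},\qquad K(v_j,v_j)=2,$$
and let $K$ vanish on all other pairs. The $2\times2$ blocks are positive definite and $\kappa=\sqrt2$. Inverting the blocks gives
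$$\|f\|_K^2=\sum_j\{R_j^2f(u_j)^2+\ell_j(f)^2\},\qquad\ell_j(f):=f(v_j)-R_jf(u_j).$$

First we verify (2.1). For $n\ge0$, the indicator $g_n$ of $\{u_j,v_j:j\le n\}$ has $\|g_n\|_K^2=O(4^n)$ and $\mathcal R(g_n)\le\|g_n-1\|_{L^1_{\rho_X}}=O(2^{-nk})$. For $\lambda\le1$, choosing $2^n\le\lambda^{-1/(k+2)}<2^{n+1}$ gives $\mathcal D(\lambda)=O(\lambda^\gamma)$. For $\lambda>1$ we have $\mathcal D(\lambda)\le\mathcal R(0)\le1$.

Next, $\ell_j(K_x)$ equals $1$ if $x=v_j$ and $0$ otherwise. As $\eta_t\lambda_t\le1$, (1.3) yields
$$\mathbb E|\ell_j(f_{t+1})|\le(1-\eta_t\lambda_t)\,\mathbb E|\ell_j(f_t)|+\eta_t\,\rho_X(\{v_j\}).$$
Since $\lambda_t$ decreases, induction gives
$$\mathbb E|\ell_j(f_{T+1})|\le\rho_X(\{v_j\})/\lambda_T. \tag{6.1}$$

Finally, suppose the supremum in Example 1 is at most some finite $A>0$. Since $T^{-\gamma/(5+5\gamma)}=\lambda_T^{\gamma/2}$, this implies
$$\mathbb E|f_{T+1}(x)-1|\le A\lambda_T^{\gamma/2}\rho_X(\{x\})^{-1/2},\qquad\forall x\in X,\ T\ge1. \tag{6.2}$$
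Define $a>0$ by $Aa^{\gamma/2}=\sqrt c/2$. For large $j$, let $T$ be the first index with $\lambda_T\le aR_j^{-k-2}$. Then $\lambda_T\ge\lambda_{T-1}/2>\frac a2R_j^{-k-2}$. For $f=f_{T+1}$, (6.1) and (6.2) give
$$\mathbb E|f(u_j)-1|\le\frac12,\qquad\mathbb E|f(v_j)-1|\le\frac12R_j^{3/4},\qquad\mathbb E|\ell_j(f)|\le\frac{2c}aR_j^{1/2}.$$
Taking expectations in the identity $R_j-1=R_j(1-f(u_j))+(f(v_j)-1)-\ell_j(f)$, we obtain
$$R_j-1\le\frac12R_j+\frac12R_j^{3/4}+\frac{2c}aR_j^{1/2},$$
which is false for large $j$. □

**Example 2.** The constant in case (a) of Theorem 1 cannot be independent of $W$. Let $X$ be a single point, $K=1$ and $\tau=\frac12$, and let $y$ be uniform on $[1-W,1+W]$ with $W\ge1$. Then $f_{\rho,\tau}=1$, and we may take $w_\tau=W$ and $b_\tau=1/(2W)$. The values $\kappa=\gamma=s=1$ and $\mathcal D_0=C_\rho=b_\tau w_\tau=\frac12$ serve for every $W$.

Fix $T$ and the parameters (2.2). Since $|f_t|\le1/\lambda_t$, for large $W$ and all $t\le T$ we have
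$$\mathbb E_{z_t}(\psi_\tau^{\epsilon_t})'_-(f_t-y_t)=\frac{f_t-1}{2W}.$$
By (1.3), $\mathbb Ef_{T+1}\to0$ as $W\to\infty$. Hence $\liminf_{W\to\infty}\mathbb E|f_{T+1}-f_{\rho,\tau}|\ge1$ for every $T$, which rules out (2.4) with one constant for all $W$.
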